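\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{df}{Definition}
\newtheorem{Lem}{Lemma}
\newtheorem{Th}{Theorem}
\newtheorem{Cor}{Corollary}
\theoremstyle{remark}
\newtheorem{Rem}{Remark}

\newcommand{\E}{{\sf E}}
\newcommand{\p}{{\sf P}}
\newcommand{\ind}{\mathbb I}
\newcommand{\Y}{\mathbb Y}
\newcommand{\U}{\mathbb U}
\newcommand{\wh}{\widehat}
\newcommand{\Eh}{\widehat{Err}_K}
\newcommand{\Et}{\widetilde{Err}_K}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\centerline{UNIFORM NORMAL APPROXIMATION OF PREDICTION ERROR ESTIMATES}
\centerline{IN THE IDENTIFICATION OF SIGNIFICANT FACTORS}

\vskip 8mm
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\noindent ABSTRACT

Bulinski and Rakitko proved a central limit theorem for the regularized
cross-validation estimates of prediction error used to identify significant
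factors. In their theorem the law of the data is fixed, and the regularization
parameter satisfies $\eps_N\to0$ and $\eps_N\sqrt N\to\infty$, where $N$ is the
sample size. We show that no deterministic choice of this parameter makes the
theorem uniform in the law, whereas a parameter drawn at random from
$[0,\eps_N]$ does. The estimate is centered at the error of the fitted
predictors and is normalized by a new explicit variance estimate. For three or
more folds its Kolmogorov distance to the normal law is
$O(1/(\eps_N\sqrt N))$, provided the response probabilities and the variance
estimate stay away from zero. Nothing is assumed about the number of factors or
their joint law. No other way of choosing the parameter in $[0,\eps_N]$ gives a
better order.

\vskip 10mm
\noindent 1. INTRODUCTION

Suppose that a response $Y$ is observed together with discrete factors
$X_1,\ldots,X_n$, only some of which influence it. In genetics $Y$ may be the
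severity of a disease and the factors may be genotypes at various loci. The
multifactor dimensionality reduction (MDR) method of Ritchie et al.\ (2001)
searches for the significant factors by trying subcollections $X_\beta$. Each
possible value of $X_\beta$ is called a {\it cell}. The method fits a prediction
of $Y$ in every cell and rates $\beta$ by a $K$-fold cross-validation estimate of
the prediction error. To judge such a rating one needs its distribution.

Central limit theorems (CLTs) for these estimates were proved by Bulinski (2013)
for binary $Y$ and by Bulinski and Rakitko (2014a, 2014b) for nonbinary $Y$. The
prediction algorithm is regularized there by shifting its decision thresholds by
$\eps_N$. Theorem~3 of Bulinski and Rakitko (2014b) says that if $\eps_N\to0$ and
$\eps_N\sqrt N\to\infty$, then the estimate is $\sqrt N$-asymptotically normal
around the least error attainable with $X_\beta$. The method was later extended
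to stratified samples (Bulinski and Kozhevin (2016)) and to forward selection
(Bulinski (2024)). In the CLTs just mentioned both $\beta$ and the law of the
data are fixed. Hence every cell eventually holds many observations and lies
many standard errors away from the threshold. This need not be so for real
samples, since six three-valued factors already produce 729 cells.

General CLTs for cross-validation were obtained by Bayle et al.\ (2020), Austern
and Zhou (2020) and Kissel and Lei (2022). They assume that the algorithm is
stable, which a vote in a sparse or nearly tied cell is not. Without stability
the usual variance formula can be wrong (Nachum et al.\ (2026), Du et al.\
(2026)) and the limit can be non-Gaussian (Xu et al.\ (2026)). The work closest
to ours is Fava (2026). There stability is replaced by a locality condition, the
rate $N^{-1/2}$ is obtained under stronger assumptions, and confidence intervals
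are adjusted for correlation between folds. Other sufficient conditions for
normality are given by O'Connell and Speiser (2026). Ties can also be handled by
passing to a different statistic, either sequential (Luedtke and van der Laan
(2016)) or smoothed (Whitehouse et al.\ (2025)).

We keep the cross-validation statistic and remove the conditions on the law of
the factors. Let the shift be drawn uniformly from $[0,\eps_N]$, once for all
folds and cells. Let $R_N$ be the average of the true errors of the $K$ fitted
predictors. Our main result, Theorem~\ref{T2}, states that for $K\ge3$ and an
explicit statistic $\wh\tau_N$,
$$
\sup_t\big|\p\big(\sqrt N(\Eh-R_N)\le t\,\wh\tau_N\big)-\Phi(t)\big|
\le\frac{C}{\eps_N\sqrt N}+\p(\wh\tau_N<\tau_0).
$$
Here $\tau_0>0$ is arbitrary, and the last term only excludes a degenerate
variance. The constant does not depend on $n$, $\beta$, the number of cells or
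the conditional law of the factors given $Y$. Theorem~\ref{T3} gives a matching
lower bound for every distribution of the shift. Thus $\eps_N\sqrt N\to\infty$ is
exactly the condition for a uniform CLT, and a deterministic shift never gives
one. We know of no earlier bound, upper or lower, of this kind. The earlier CLT
is recovered with a rate of convergence (Remark~\ref{Rfix}), and its centering is
shown to remain valid for a growing number of cells (Corollary~\ref{C1}).
Random thresholds are a known device for making decisions reproducible, see
Impagliazzo et al.\ (2022). The centering $R_N$ is that of Bayle et al.\ (2020).

Section 2 defines the estimates and lists the tools. Section 3 presents two
examples in which the earlier CLT does not apply. Section 4 contains the theorems
and their proofs.

\vskip 10mm
\noindent 2. NOTATION AND AUXILIARY RESULTS

Let $Y$ take values in $\Y\subset\{-m,\ldots,m\}$, and let
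$\eta_y:=\p(Y=y)\ge\eta_*>0$ for all $y\in\Y$. Each factor takes finitely many
values. For $\beta=(k_1,\ldots,k_r)$ let $\U$ be the support of
$X_\beta=(X_{k_1},\ldots,X_{k_r})$. For $u\in\U$ put
$$
p_u=\p(X_\beta=u),\qquad w_y(u)=\p(X_\beta=u\,|\,Y=y),\qquad w(u)=(w_y(u))_{y\in\Y}.
$$
We write $|\cdot|$ for the Euclidean norm and $|\cdot|_1$ for the sum of the
absolute values of the coordinates. Clearly $w_y(u)\le p_u/\eta_*$ and
$|w(u)|_1\ge p_u$. We set $0/0=0$. The standard normal distribution function and
density are $\Phi$ and $\varphi$. The number of folds $K\ge3$ is fixed. Unless
stated otherwise, the positive constants $c,C$ and those implied by $O(\cdot)$
depend only on $m$, $\eta_*$, $K$ and the numbers $\tau_0,\tau_1$ below. They may
change from line to line.

We use the penalty function $\psi(y)=1/\eta_y$ of Velez et al.\ (2007). The error
of a predictor $f:\U\to\Y$ is
$$
Err(f)=\E|Y-f(X_\beta)|\psi(Y)=\sum_{u,y}w_y(u)|y-f(u)|.
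$$
For $w\in\mathbb R_+^{\Y}$, $z\in\Y$ and $\eps\ge0$ set
$$
\Lambda_z(w)=\frac{\sum_{y\ge z}w_y-\sum_{y<z}w_y}{|w|_1},\qquad
F^\eps(w)=\max\{z\in\Y:\Lambda_z(w)>\eps\},
$$
where $\max\varnothing:=\min\Y$. For $w\ne0$ the triangle inequality gives
\begin{equation}\label{lip}
|\Lambda_z(w')-\Lambda_z(w)|\le2|w'-w|_1/|w|_1 .
\end{equation}
Let $z^-$ be the predecessor of $z$ in $\Y$, and let $f^\beta(u)=F^0(w(u))$. Since
$|y-f|=\sum_z(z-z^-)|\ind\{y\ge z\}-\ind\{f\ge z\}|$ and $\Lambda_z$ is
nonincreasing in $z$,
\begin{equation}\label{excess}
Err(f)-Err(f^\beta)=\sum_u|w(u)|_1\!\!\sum_{z>\min\Y}\!\!(z-z^-)\,|\Lambda_z(w(u))|\,
\big|\ind\{f(u)\ge z\}-\ind\{\Lambda_z(w(u))>0\}\big|.
\end{equation}
In particular $f^\beta$ is optimal.

Let $(X^j,Y^j)$, $j=1,\ldots,N$, be independent copies of $(X,Y)$, where $N\ge K$.
Divide $\{1,\ldots,N\}$ into folds $S_1,\ldots,S_K$, the first $K-1$ of size
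$[N/K]$. For $S\subset\{1,\ldots,N\}$ let $\overline S$ be its complement, and put
$$
N_{S,y}=\sharp\{j\in S:Y^j=y\},\quad \wh\eta_{S,y}=\frac{N_{S,y}}{\sharp S},\quad
\wh w_{S,y}(u)=\frac{\sharp\{j\in S:Y^j=y,\,X^j_\beta=u\}}{N_{S,y}}.
$$
A {\it cellwise algorithm} is given by arbitrary functions
$F_u:\mathbb R_+^\Y\times\mathbb R_+^\Y\to\Y$, which may depend on $N$. Its
predictor for the $k$th fold is
$$
\wh f_k(u)=F_u\big(\wh w_{\overline{S_k}}(u),\wh\eta_{\overline{S_k}}\big).
$$
The {\it regularized algorithm with threshold $\eps$} has $F_u(w,\eta)=F^\eps(w)$.
As in Bulinski (2013), the shift is measured relative to the weight of the cell.
For a fixed law the choice of this scale is immaterial, see Remark~\ref{Rfix}.

Let $G=\{1,\ldots,K\}\times\Y$. For $g=(k,y)\in G$ write $N_g=N_{S_k,y}$,
$w_g=w_y$, $\wh w_g=\wh w_{S_k,y}$ and
$$
\ell_g(u)=|y-\wh f_k(u)|,\qquad \bar\ell_g=\sum_u\wh w_g(u)\ell_g(u),\qquad
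\alpha_g=\frac N{K^2N_g}.
$$
The two error estimates and their centering are
$$
\Eh=\frac1K\sum_g\bar\ell_g,\qquad
\Et=\frac1K\sum_{k,y}\frac{\wh\eta_{S_k,y}}{\wh\eta_{\overline{S_k},y}}\,\bar\ell_{k,y},\qquad
R_N=\frac1K\sum_kErr(\wh f_k).
$$
Terms with a zero denominator are omitted here and in \eqref{tauhat}. The
statistic $\Eh$ is formula (2) of Bulinski and Rakitko (2014b), where $\psi$ is
estimated on the test fold. The statistic $\Et$ is that of their Theorem~3, where
$\psi$ is estimated on the training set.

Next we define the variance estimate. Let $\wh f_0$ be the predictor fitted to
the whole sample. Define $\wh f_k^y(u)$ in the same way as $\wh f_k(u)$, but with
the numerator of $\wh w_{\overline{S_k},y}(u)$ lowered by one if it is positive.
Put $S_{kl}=\overline{S_k\cup S_l}$ and, suppressing the argument $u$,
\begin{gather*}
d_{k,y}=|y-\wh f_k^y|-|y-\wh f_0|,\\
H_{k,l}^{y,z}=(\wh w_{S_k,z}-\wh w_{S_{kl},z})(\wh w_{S_l,y}-\wh w_{S_{kl},y})
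-\ind\{y=z\}\,\wh w_{S_{kl},y}/N_{S_{kl},y},\\
\wh c_u=\frac N{K^2}\sum_{k\ne l}\sum_{y,z}H_{k,l}^{y,z}\,d_{k,y}\,d_{l,z}.
\end{gather*}
Note that fold $k$ is paired with $z$ in $H_{k,l}^{y,z}$ but with $y$ in $d_{k,y}$. Set
\begin{equation}\label{tauhat}
\wh\sigma_N^2=\sum_g\alpha_g\sum_u\wh w_g(u)(\ell_g(u)-\bar\ell_g)^2,\qquad
\wh\tau_N=\Big(\wh\sigma_N^2+\sum_u\wh c_u\Big)_+^{1/2}.
\end{equation}
Here $\wh\sigma_N^2$ is the usual plug-in estimate. The correction $\wh c_u$
vanishes in unobserved cells and in cells where all the predictors agree.

The distance from a cell to a change of decision is measured by
\begin{multline*}
\theta_u=\sup\big\{\theta\ge0:\ F_u(w',\eta')=F_u(w(u),\eta)\ \text{whenever}\\
|w'-w(u)|\le\theta\sqrt{p_u/N},\ |\eta'-\eta|\le\theta/\sqrt N\big\}.
\end{multline*}
Our bounds are expressed through
$$
B_N=\frac1{\sqrt N}+\sum_u\frac{p_u^{3/2}}{1+\theta_u^2}.
$$
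For the regularized algorithm, \eqref{lip} yields
\begin{equation}\label{theta}
\theta_u\ge c\sqrt{Np_u}\,\min_z|\Lambda_z(w(u))-\eps|.
\end{equation}

The following objects depend on the responses only:
\begin{gather*}
\Omega_0=\big\{\min_{k,y}\wh\eta_{S_k,y}\ge\eta_*/2\big\},\qquad
\Delta=\sqrt N\max_k|\wh\eta_{S_k}-\eta|,\\
\omega_{k,y}=\frac{\sqrt N}K\Big(\frac{\wh\eta_{S_k,y}}{\wh\eta_{\overline{S_k},y}}-1\Big).
\end{gather*}
By Hoeffding's inequality, $\p(\Omega_0)\ge1-Ce^{-cN}$ and each moment of $\Delta$
is bounded. On $\Omega_0$,
\begin{equation}\label{omega}
\sqrt N(\Et-\Eh)=\sum_g\omega_g\bar\ell_g,\qquad|\omega|\le C\Delta,\qquad
\Big|\sum_k\omega_{k,y}\Big|\le\frac{C(1+\Delta)^2}{\sqrt N}.
\end{equation}
To get the last bound, note that
$\omega_{k,y}=\sqrt N(\wh\eta_{S_k,y}-\wh\eta_{\overline{S_k},y})/(K\eta_y)+O(\Delta^2/\sqrt N)$,
and that $\wh\eta_{\overline{S_k}}$ is an average of the $\wh\eta_{S_l}$, $l\ne k$,
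with weights $1/(K-1)+O(1/N)$.

We use two classical inequalities. For independent centered $\zeta_j$ and $q\ge2$
(Rosenthal (1970)),
\begin{equation}\label{ros}
\E\Big|\sum_j\zeta_j\Big|^q\le C_q\Big(\sum_j\E\zeta_j^2\Big)^{q/2}+C_q\sum_j\E|\zeta_j|^q .
\end{equation}
For a random variable $T$ and $\tau,A>0$, Esseen's inequality (Feller (1971),
Section XVI.3) gives
\begin{equation}\label{ess}
\sup_t|\p(T\le t\tau)-\Phi(t)|\le\int_{-A}^A\big|\E e^{itT}-e^{-\tau^2t^2/2}\big|\frac{dt}{|t|}+\frac4{\tau A}.
\end{equation}

\vskip 10mm
\noindent 3. EXAMPLES

There are two obstacles to a uniform CLT. A large cell near the threshold destroys
normality, and many small cells change the variance. In both examples $Y$ is
uniform on $\{-1,1\}$, so that $|y-f|=1-yf$, and the regularized algorithm is
used. Let $Z_0,\ldots,Z_K$ be independent standard normal variables. For $k\ge1$
let $\bar Z_k$ be the mean of the $Z_l$ with $1\le l\le K$, $l\ne k$.

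\vskip 3mm
{\bf Example 1.} Let $\U=\{-1,0,1\}$, $0<p\le1/2$, $|\gamma|\le1/2$ and
$$
w_y(0)=p(1+y\gamma),\qquad w_y(y)=\tfrac34(1-w_y(0)),\qquad w_y(-y)=\tfrac14(1-w_y(0)).
$$
Then $\Lambda_1(w(0))=\gamma$. Fix $p$ and $\theta\in\mathbb R$. Let $\gamma$ and
the threshold $\eps$ tend to zero in such a way that
$$
\eps-\gamma=\theta\varsigma_N,\qquad \varsigma_N=\sqrt{K(1-p)/(pN)}.
$$
With probability tending to one, $\wh f_k(\pm1)=\pm1$. Put
$\xi_k(u)=\sqrt{N/K}\sum_yy(\wh w_{k,y}(u)-w_y(u))$, so that
$$
\sqrt N(\Eh-R_N)=-K^{-1/2}\sum_{k,u}\wh f_k(u)\xi_k(u).
$$
Apply the multinomial CLT conditionally on the responses. The $2K$ variables
$\xi_k(0)$ and $\xi_k(1)-\xi_k(-1)$ are asymptotically independent and normal,
with variances $4p(1-p)$ and $(1-p)(3+p)$ respectively. (The contributions of
$y=1$ and $y=-1$ to their covariance cancel.) Write the limit of $\xi_k(0)$ as
$2\sqrt{p(1-p)}Z_k$. Then $\wh f_k(0)$ converges jointly with these variables to
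$\sgn(\bar Z_k-\theta)$. Hence
\begin{equation}\label{lim}
\p(\Eh\le R_N)-\frac12\ \to\ \Psi(\theta):=\E\,\Phi\Big(\varkappa\sum_{k=1}^KZ_k'\sgn(\bar Z_k-\theta)\Big)-\frac12,
\end{equation}
where $Z_k'=Z_k$ and $\varkappa=2\sqrt{p/(K(3+p))}$. By \eqref{omega},
$$
\sqrt N(\Et-\Eh)=-p\sum_k\wh f_k(0)\sum_yy\,\omega_{k,y}+o_\p(1).
$$
So \eqref{lim} also holds for $\Et$, now with $Z_k'=Z_k+\sqrt{p/(1-p)}\,\Gamma_k$.
Here $\Gamma$ is a centered Gaussian vector, independent of the $Z_k$, whose law
depends only on $K$.

We claim that in both cases $\Psi$ is integrable and
\begin{equation}\label{pos}
\int_{\mathbb R}\Psi(\theta)\,d\theta>0\quad\text{if $p$ is small enough.}
\end{equation}
The variable under the expectation in \eqref{lim} is a step function of $\theta$.
At $\theta=\bar Z_k$ it drops by
$$
j_k=\Phi(\varkappa(U_k+Z_k'))-\Phi(\varkappa(U_k-Z_k')),\qquad
U_k=\sum_{l\ne k}Z_l'\sgn(Z_k-Z_l).
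$$
For almost all $\theta$ it therefore equals
$$
\Phi\Big(-\varkappa\sgn(\theta)\sum_kZ_k'\Big)+\sum_kj_k\big(\ind\{\theta>0\}-\ind\{\theta>\bar Z_k\}\big).
$$
The first term has mean $1/2$. Thus $\Psi$ is integrable and
$\int\Psi=\sum_k\E\bar Z_kj_k$. Expand $\Phi$ at zero, and use $\E\bar Z_kZ_k'=0$
and $Z_k'-Z_k=O(\varkappa|\Gamma_k|)$. With $U=\sum_{l\ge2}Z_l\sgn(Z_1-Z_l)$ we get
$$
\int\Psi=-K(2\pi)^{-1/2}\varkappa^3\,\E Z_1Z_2U^2+O(\varkappa^4).
$$
Conditioning on $Z_1$ gives
$$
\E Z_1Z_2U^2=-4(K-2)\,\E\Big[Z_1\varphi(Z_1)\int_{-Z_1}^{Z_1}x^2\varphi(x)\,dx\Big]<0,
$$
and \eqref{pos} follows.

\vskip 3mm
{\bf Example 2.} Let $X_\beta$ be independent of $Y$ and uniform on $M$ cells. Let
the threshold be at most $\eps_N$, and let $M\to\infty$, $N/M\to\infty$ and
$\eps_N^2N/M\to0$. Every predictor has error $2$, so $R_N=Err(f^\beta)$. We show in
Remark~\ref{Rex} that
\begin{equation}\label{ex2}
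\frac{\sqrt N(\Eh-Err(f^\beta))}{\wh\sigma_N}\xrightarrow{law}
\mathcal N\Big(0,\ 1+\frac{2(K-1)}{\pi\sqrt{2K-3}}\Big).
\end{equation}
For $K=10$ this variance is about $2.39$. A nominal $95\%$ interval based on
$\wh\sigma_N$ then has limiting coverage of about $80\%$. For a single tied
decision, inflation of the mean squared error of this order was found by Nachum
et al.\ (2026), and a constant of the same form appears in Du et al.\ (2026).

\vskip 10mm
\noindent 4. UNIFORM VERSION OF THE CENTRAL LIMIT THEOREM

Until Theorem~\ref{T1} the responses $Y^1,\ldots,Y^N$ are fixed so that $\Omega_0$
occurs. All the $N_{S,y}$ are then constants, and $cN\le N_g\le N$. We consider
the counts $\nu_{g,u}=N_g\wh w_g(u)$ under two laws. Under their actual
conditional law $\p_0$, the vectors $(\nu_{g,u})_{u\in\U}$, $g\in G$, are
independent and multinomial. Under $\p_*$, all the $\nu_{g,u}$ are independent
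Poisson variables with means $N_gw_g(u)$. Put
$$
\nu_u=(\nu_{g,u})_{g\in G},\qquad
\chi_u=\Big(\frac{\nu_{g,u}-N_gw_g(u)}{\sqrt{N_g}}\Big)_{g\in G},\qquad
\rho_u=\max\{p_u,1/N\}^{1/2}.
$$
Then $\p_0$ is $\p_*$ conditioned on $\sum_u\chi_u=0$, and
$\sum_u\E_*\chi_u\chi_u^\top$ is the identity matrix. By \eqref{ros}, under either
law,
\begin{equation}\label{mom}
\E|\chi_u|^q\le C_q\,p_u\rho_u^{q-2},\qquad q\ge2.
\end{equation}
Let numbers $\kappa_u\in(0,1]$ be given such that
$b_u:=\kappa_u\rho_u\ge N^{-1/2}$, and put $L=\sum_up_ub_u$. Considering the cases
$p_u\ge1/N$ and $p_u<1/N$ separately, we see that
\begin{equation}\label{bL}
N^{-1/2}\le L\le1,\qquad b_u\le L^{1/3},\qquad \rho_u^2b_u^2\le L^{4/3}.
\end{equation}

\begin{df}\label{D1}
Let $T=\sum_uh_u$, where $h_u=a_u\cdot\chi_u+r_u-\E_*r_u$, $a_u\in\mathbb R^G$ and
$r_u$ is a function of $\nu_u$. The sum $T$ is called \emph{regular} if, for all
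$u$ and $2\le q\le12$,
$$
|a_u|\le C,\qquad \p_0(r_u\ne0)+\p_*(r_u\ne0)\le C\kappa_u,\qquad
\E_*|r_u|^q\le C\kappa_u^qp_u\rho_u^{q-2}.
$$
It is called \emph{small} if, moreover, the first bound holds with the extra
factor $N^{-1/2}$ and the third with the extra factor $b_u^q$. We write
$\tau^2(T)=\sum_u\E_*h_u^2-|\sum_u\E_*h_u\chi_u|^2$.
\end{df}

The next lemma uses no properties of the scheme other than $cN\le N_g\le N$ and
$w_g(u)\le Cp_u$.

\begin{Lem}\label{L1}
Let $T$ be regular and let $\tau_1>0$.

{\rm(a)} If $\tau(T)\ge\tau_1$, then $\sup_t|\p_0(T\le t\tau(T))-\Phi(t)|\le CL$.

{\rm(b)} $\p_0(|T|>\tau_1)\le C(\tau^2(T)+L)$.

{\rm(c)} If $T$ is small, then $\p_0(|T|>L^{7/12})\le CL$.
\end{Lem}

{\it Proof.} We may assume that $L$ is less than any prescribed constant.

{\it Step 1. Reductions and moments.} Let $p_*$ be a small constant, to be fixed
at the end of Step~3. The sum of $\kappa_u$ over the cells with $p_u>p_*$ is at
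most $p_*^{-3/2}L$. Delete $r_u-\E_*r_u$ in these cells. This changes $\tau^2(T)$
by $O(L)$, and it changes $T$ by $O(L)$ outside an event of $\p_0$-probability
$O(L)$. The bounds proved below tolerate such changes. Next split each of these
cells, by an auxiliary randomization, into $\lceil1/p_*\rceil$ equally likely
parts. Give each part the same $a_u$, a zero remainder and $b=N^{-1/2}$. The
splitting preserves $T$, $\tau(T)$ and the constants in Definition~\ref{D1}, and
it does not increase $L$. So we may assume that $\max_up_u\le p_*$.

Assign the cells independently and uniformly to three sets. By Chebyshev's
inequality, for small $p_*$ some outcome $\U_1,\U_2,\U_3$ satisfies
$\sum_{u\in\U_j}w_g(u)\ge1/4$ for all $g$ and $j$. By Stirling's formula the atoms
of a Poisson law with mean at least $N_g/4$ are at most $CN_g^{-1/2}$, while
$\p_*(\sum_u\nu_{g,u}=N_g)\ge cN_g^{-1/2}$. Hence the $\p_0$-law of
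$(\nu_u)_{u\in\U_j}$ has a bounded density with respect to its $\p_*$-law.
Therefore
\begin{equation}\label{dom}
\E_0|T|^q\le C_q\sum_{j=1}^3\E_*\Big|\sum_{u\in\U_j}h_u\Big|^q .
\end{equation}
If $T$ is small, then \eqref{dom}, \eqref{ros} and \eqref{bL} give
$$
\E_0T^{12}\le C\Big(\sum_up_ub_u^2\Big)^6+C\sum_up_ub_u^2(\rho_u^2b_u^2)^5\le CL^8 ,
$$
and Markov's inequality proves (c).

Now subtract the bounded vector $\sum_u\E_*h_u\chi_u$ from every $a_u$. This does
not change $T$ under $\p_0$, and afterwards
\begin{equation}\label{orth}
\sum_u\E_*h_u\chi_u=0,\qquad\sum_u\E_*h_u^2=\tau^2(T)=:\tau^2\le C .
\end{equation}
By \eqref{dom}, $\E_0T^2\le C\tau^2$, which proves (b). It remains to prove (a).

{\it Step 2. One cell.} For $x=(t,v)\in\mathbb R\times\mathbb R^G$ put
$$
\zeta_u=th_u+v\cdot\chi_u,\qquad\phi_u=\E_*e^{i\zeta_u},\qquad Q_u=\E_*\zeta_u^2 .
$$
Define $\zeta_u^0,\phi_u^0,Q_u^0$ in the same way with $a_u\cdot\chi_u$ in place of
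$h_u$. Then
\begin{gather}
\phi_u^0=\exp\sum_gN_gw_g(u)(e^{i\vartheta_g}-1-i\vartheta_g),\qquad
\vartheta_g=\frac{ta_{u,g}+v_g}{\sqrt{N_g}},\label{phi0}\\
Q_u+Q_u^0\le Cp_u|x|^2,\qquad|Q_u-Q_u^0|\le C\kappa_up_u|x|^2.\label{Q}
\end{gather}
With $f_1(y)=e^{iy}-1-iy+y^2/2$ and $f_2(y)=e^{-y/2}-1+y/2$ we have
$$
\phi_u-e^{-Q_u/2}=\E_*[f_1(\zeta_u)-f_1(\zeta_u^0)]-[f_2(Q_u)-f_2(Q_u^0)]+[\phi_u^0-e^{-Q_u^0/2}].
$$
The first term is at most $C\kappa_up_u\rho_u|x|^3$ in modulus, by
$|f_1'(y)|\le y^2$ and H\"older's inequality. The second is at most
$C\kappa_up_u^{3/2}|x|^3$, by $|f_2'(y)|\le\sqrt y$ and \eqref{Q}. The third is at
most $Cp_uN^{-1/2}|x|^3$, by \eqref{phi0}. Using also $|f_1''(y)|\le|y|$,
$|f_2'(y)|\le y$ and $|f_2''|\le1$, we bound the $t$-derivatives of the three terms by
$C\kappa_up_u\rho_u|x|^2$, $C\kappa_up_u^2|x|^3$ and $Cp_uN^{-1/2}(|x|^2+|x|^4)$. Thus
\begin{equation}\label{one}
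|\phi_u-e^{-Q_u/2}|\le Cp_ub_u|x|^3,\qquad
|\partial_t(\phi_u-e^{-Q_u/2})|\le Cp_ub_u(1+|x|)^4 .
\end{equation}
Since $\E_*h_u=0$, we also have
\begin{equation}\label{der}
|\partial_t\phi_u|+|\partial_te^{-Q_u/2}|\le Cp_u|x|.
\end{equation}
Finally,
\begin{equation}\label{three}
|\phi_u|\le|\phi_u^0|+C\min\{\kappa_u,\ p_u|t||x|,\ \sqrt{p_u}\,|t|\}.
\end{equation}
The first bound holds because $\zeta_u-\zeta_u^0$ is constant on $\{r_u=0\}$. The
second holds because $\zeta_u$ and $\zeta_u^0$ are centered and the derivative of
$e^{iy}-iy$ is at most $|y|$ in modulus. The third follows from
$|\phi_u-\phi_u^0|\le\E_*|\zeta_u-\zeta_u^0|$.

{\it Step 3. Decay of the product.} Let $\delta\in(0,1)$ be a small constant. Let
$$
|t|\le\delta^2/L,\qquad v\in\Pi:=\prod_g\big[-\pi\sqrt{N_g},\pi\sqrt{N_g}\big].
$$
Call $x$ {\it near} if $|v|\le\delta/L$ and {\it far} otherwise. Put $R=|x|$ in the
first case and $R=\delta/L$ in the second. We claim that there is a set $\U(x)$ of
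cells with $\sum_{u\in\U(x)}p_u\ge c$ such that
\begin{equation}\label{decay}
|\phi_u|\le(1+p_uR^2)^{-c},\qquad u\in\U(x).
\end{equation}
For near $x$ the same bound holds for $e^{-Q_u/2}$. For far $x$ we have
$\U(x)\subset\U_3$. Neither $\delta$ nor these constants depend on $p_*$.

We use an elementary fact. Given $c,C>0$, let $c'=\min\{c,1\}/2$. Then for small
$\delta$
\begin{equation}\label{elem}
e^{-cy}+C\delta\min\{y,y^{-1/2}\}\le(1+y)^{-c'},\qquad y>0.
\end{equation}
Indeed, $(1+y)^{-c'}-e^{-cy}$ is positive, of order $y$ at zero and of order
$y^{-c'}$ at infinity. Further, $|t|\le\delta^2\sqrt N$, so that
$|\vartheta_g|\le3\pi/2$, and \eqref{phi0} gives $|\phi_u^0|\le e^{-cQ_u^0}$. The
cells with $b_u>AL$ have total probability at most $1/A$. We take $A$ to be a large
constant, choose $\delta$ after $A$, and write $y=p_u|x|^2$.

Let $x\ne0$ be near. By \eqref{orth}, $\sum_uQ_u=\tau^2t^2+|v|^2\ge2c_1|x|^2$ for a
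constant $c_1>0$. In view of \eqref{Q}, the set
$\U(x)=\{u:Q_u\ge c_1y,\ b_u\le AL\}$ has probability at least $c$. On this set
$b_u|x|\le2A\delta$. If $y\le1$, then \eqref{one} gives
$|\phi_u|\le e^{-cy}+C\delta y$. If $y>1$, then
$\kappa_u\le b_u/\sqrt{p_u}\le2A\delta y^{-1/2}$. Hence $Q_u^0\ge c_1y/2$ by
\eqref{Q}, and \eqref{three} gives $|\phi_u|\le e^{-cy}+C\delta y^{-1/2}$. In both
cases \eqref{elem} applies.

Let $x$ be far, so that $|t|\le\delta|x|$. Take $g$ with the largest $|v_g|$ and put
$$
\U(x)=\{u\in\U_3:w_g(u)\ge p_u/8,\ b_u\le AL\}.
$$
The $w_g$-measure of this set is at least $1/4-1/8-C/A$, so its probability is at
least $c$. On this set $Q_u^0\ge w_g(u)(ta_{u,g}+v_g)^2\ge cy$. Put
$y_0=p_uR^2\le y$. If $y_0>1$, then $\kappa_u\le A\delta y_0^{-1/2}$, and
\eqref{three} gives $|\phi_u|\le e^{-cy_0}+C\delta y_0^{-1/2}$. If $y_0\le1$, the
last two entries of the minimum in \eqref{three} are at most $\delta y$ and
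$\delta$. Then $|\phi_u|\le e^{-cy_1}+C\delta y_1$, where
$y_1=\min\{y,1\}\ge y_0$. Again \eqref{elem} applies, and \eqref{decay} is proved.

By concavity, $\ln(1+p_uR^2)\ge(p_u/p_*)\ln(1+p_*R^2)$. We now fix $p_*$ so small
that the product of the right-hand sides of \eqref{decay} over $\U(x)$, with any
two cells omitted, is at most
\begin{equation}\label{prod}
(1+p_*R^2)^{-c(c-2p_*)/p_*}\le C(1+R)^{-\sharp G-6}.
\end{equation}

{\it Step 4. Inversion.} By Fourier inversion, $\E_0e^{itT}=I(t)/I(0)$, where
$$
I(t)=\int_\Pi\prod_u\phi_u(t,v)\,dv
=\prod_g\big(2\pi\sqrt{N_g}\big)\,\E_*\Big[e^{itT}\,\ind\Big\{\sum_u\chi_u=0\Big\}\Big]
$$
and $I(0)\ge c$. Up to a factor of modulus one, $\prod_{u\in\U_j}\phi_u$ is a
Fourier series in $v$. Its coefficients are dominated by the probabilities of the
Poisson vector $\sum_{u\in\U_j}\nu_u$. These sum to one and are at most
$C\prod_gN_g^{-1/2}$. By Parseval's identity the products over $\U_1$ and $\U_2$
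are bounded in $L^2(\Pi)$. By \eqref{prod} the product over $\U_3$ is $O(L^2)$ for
far $x$. By the Cauchy--Schwarz inequality, far points contribute $O(L^2)$ to $I(t)$.

For near $x$, order the cells and write
$$
\prod_u\phi_u-e^{-(\tau^2t^2+|v|^2)/2}
=\sum_u(\phi_u-e^{-Q_u/2})\prod_{u'<u}\phi_{u'}\prod_{u'>u}e^{-Q_{u'}/2}.
$$
By \eqref{one}, \eqref{der} and \eqref{prod}, this difference and its
$t$-derivative are at most $CL(1+|x|)^{-\sharp G-2}$ in modulus. Its integral
$J(t)$ over the ball $\{|v|\le\delta/L\}\subset\Pi$ therefore satisfies
$|J(t)|+|J'(t)|\le CL(1+|t|)^{-2}$. Since
$I(t)-e^{-\tau^2t^2/2}I(0)=J(t)-e^{-\tau^2t^2/2}J(0)+O(L^2)$, we obtain
$$
\big|\E_0e^{itT}-e^{-\tau^2t^2/2}\big|\le CL\min\{|t|,t^{-2}\}+CL^2,\qquad|t|\le\delta^2/L .
$$
For $|t|\le L$ we use instead the bound $C|t|$, which follows from $\E_0T^2\le C$.
Now \eqref{ess} gives (a). $\square$

\begin{Rem}
The inversion formula of Step~4 goes back to Bartlett (1938). For its use with
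occupancy statistics see Holst (1979), Quine and Robinson (1984) and, with several
types of particles, Mirakhmedov (2026). The usual Lyapunov ratio is here of order
$N^{-1/2}+\sum_up_u^{3/2}$, which is not small when some cell is large. The point
of Lemma~\ref{L1} is the additional factor $\kappa_u$.
\end{Rem}

We return to cross-validation. Put $\mu_g=\sum_uw_g(u)\E_*\ell_g(u)$ and
$$
h_u=\sum_g\sqrt{\alpha_g}\,\chi_{g,u}(\ell_g(u)-\mu_g),\qquad
V_u=\sum_g\alpha_g\wh w_g(u)(\ell_g(u)-\mu_g)^2+\wh c_u .
$$

\begin{Lem}\label{L2}
For every cellwise algorithm and every cell, $\E_*V_u=\E_*h_u^2$.
\end{Lem}

{\it Proof.} We suppress $u$. A Poisson variable $\nu$ with mean $\lambda$
satisfies $\E\nu f(\nu)=\lambda\E f(\nu+1)$, the identity underlying Chen (1975).
Thus under $\E_*$ a factor $\wh w_{S,y}$ may be replaced by $w_y$, provided that in
the other factors one point with response $y$ is added to the counts of $S$. The
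denominators $N_{S,y}$ do not change.

Expand $h_u^2$ over pairs $(k,y)$, $(l,z)$. The counts of $S_k$ are independent of
one another and of $\wh f_k$. So the terms with $k=l$ have total mean
$\sum_g\alpha_gw_g\E_*(\ell_g-\mu_g)^2$. This is the mean of the first sum in $V_u$.

Let $k\ne l$. Denote by $A$ and $B$ the vectors of counts in $\overline{S_k}$ and
$\overline{S_l}$, and write $\ell_{k,y}=P(A)$, $\ell_{l,z}=Q(B)$. Let $e_y$ be the
coordinate vectors. A point added to $S_k$ changes $B$ but not $A$, and a point
added to $S_l$ changes $A$ but not $B$. Hence the corresponding term of
$\E_*h_u^2$ equals
\begin{equation}\label{cross}
\frac N{K^2}\,w_yw_z\,\E_*\big[(P(A+e_z)-P(A))(Q(B+e_y)-Q(B))\big].
\end{equation}
On the other hand,
$$
H_{k,l}^{y,z}=\wh w_{S_k,z}\wh w_{S_l,y}-\wh w_{S_{kl},z}\wh w_{S_l,y}
-\wh w_{S_k,z}\wh w_{S_{kl},y}
+\wh w_{S_{kl},z}\Big(\wh w_{S_{kl},y}-\frac{\ind\{y=z\}}{N_{S_{kl},y}}\Big).
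$$
Each of these four products yields the factor $w_yw_z$ and adds two points. A point
with response $z$ goes to $S_k$ ($i=0$) or to $S_{kl}$ ($i=1$). A point with
response $y$ goes to $S_l$ ($j=0$) or to $S_{kl}$ ($j=1$). The training counts
become $A+e_y+ie_z$ and $B+e_z+je_y$. The counts of the whole sample are the same
in all four cases, and so are $P_0=|y-\wh f_0|$ and $Q_0=|z-\wh f_0|$. The
predictors $\wh f_k^y$ and $\wh f_l^z$ remove $e_y$ and $e_z$ respectively. Hence
$$
\E_*H_{k,l}^{y,z}d_{k,y}d_{l,z}
=w_yw_z\,\E_*\sum_{i,j=0}^1(-1)^{i+j}(P(A+ie_z)-P_0)(Q(B+je_y)-Q_0).
$$
After multiplication by $N/K^2$ this is \eqref{cross}. $\square$

\vskip 2mm
Put
$$
W=\sum_uh_u,\qquad\tau^2=\sum_u\E_*h_u^2,\qquad V=\sum_u(V_u-\E_*V_u),\qquad
D_g=\bar\ell_g-\mu_g .
$$
Under $\p_0$ we have $\sum_u\wh w_g(u)=1$. Together with Lemma~\ref{L2} this gives
\begin{equation}\label{repr}
W=\sqrt N(\Eh-R_N),\qquad\wh\tau_N^2=\Big(\tau^2+V-\sum_g\alpha_gD_g^2\Big)_+ .
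\end{equation}
From now on we take
$$
\kappa_u=\max\Big\{\min\Big\{1,\frac{1+\Delta^2}{1+\theta_u^2}\Big\},\ \frac1{\rho_u\sqrt N}\Big\},
\qquad\text{so that}\qquad L\le(1+\Delta^2)B_N .
$$

\begin{Lem}\label{L3}
The sum $W$ is regular with $\tau(W)=\tau$, and the sums $V$ and $D_g$ are small.
If $\tau\ge\tau_1>0$, then for every $\lambda\in\mathbb R^G$
$$
\sup_t\Big|\p_0\Big(W+\sum_g\lambda_g\bar\ell_g\le t\wh\tau_N\Big)-\Phi(t)\Big|
\le C(1+|\lambda|)^6L+C\Big|\sum_g\lambda_g\mu_g\Big| .
$$
\end{Lem}

{\it Proof.} Let $f^*(u)=F_u(w(u),\eta)$. Let $\mathcal E_u$ be the event that one
of the values $\wh f_0(u)$, $\wh f_k(u)$, $\wh f_k^y(u)$ differs from $f^*(u)$. We
first show that
\begin{equation}\label{Eu}
\p_0(\mathcal E_u)+\p_*(\mathcal E_u)\le C_q\kappa_u^q,\qquad q\ge1 .
\end{equation}
This is trivial if $\kappa_u=1$. Otherwise $p_u>1/N$ and $\theta_u>\Delta$. In all
the listed predictors the second argument of $F_u$ is within $\Delta/\sqrt N$ of
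$\eta$. The first is within $C(|\chi_u|+N^{-1/2})/\sqrt N$ of $w(u)$. So
$\mathcal E_u$ implies $C(|\chi_u|/\sqrt{p_u}+1)\ge\theta_u$, and \eqref{Eu}
follows from \eqref{mom} and Markov's inequality.

Replace all the predictors by $f^*$ in $h_u$, in $V_u$ and in
$\wh w_g(u)\ell_g(u)$. The results are affine in $\chi_u$. The coefficients of
$\chi_u$ are $O(1)$ in the first case and $O(N^{-1/2})$ in the other two. The
remainders $r_u$ are bounded by
$$
C|\chi_u|\,\ind\{\mathcal E_u\}\qquad\text{and}\qquad
C\big(p_u+|\chi_u|/\sqrt N+|\chi_u|^2\big)\ind\{\mathcal E_u\}
$$
in the first case and in the other two, respectively. If $p_u\ge1/N$, the moment
bounds of Definition~\ref{D1} follow from \eqref{mom}, \eqref{Eu} and the
Cauchy--Schwarz inequality. If $p_u<1/N$, then $\kappa_u=1$,
$b_u=\rho_u=N^{-1/2}$, and \eqref{mom} alone suffices. Under $\p_*$ the count
$\nu_{g,u}$ is independent of the other counts, and those determine $\ell_g(u)$.
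Hence $\E_*h_u=0$, $\E_*D_g=0$ and
$$
\sum_u\E_*h_u\chi_{g,u}=\sqrt{\alpha_g}\sum_uw_g(u)\E_*(\ell_g(u)-\mu_g)=0 .
$$
This proves the first assertion.

For the second we may assume that $(1+|\lambda|)^6L$ is small. Let
$|t|\le L^{-1/6}$ and
$$
T=W+\sum_g\lambda_gD_g-\frac{tV}{2\tau}.
$$
By \eqref{bL}, $(|t|+|\lambda|)b_u\le2$, so $T$ is regular. The $u$th summands of
$T$ and $W$ differ by at most $C(|t|+|\lambda|)b_u\sqrt{p_u}$ in $L^2(\p_*)$.
Therefore $\tau^2(T)=\tau^2+O((|t|+|\lambda|)L)$, and
\begin{equation}\label{sc}
|\Phi(t\tau/\tau(T))-\Phi(t)|\le C|t|e^{-t^2/8}(|t|+|\lambda|)L\le C(1+|\lambda|)L .
\end{equation}
By Lemma~\ref{L1}(c), outside an event of $\p_0$-probability $O(L)$ the variables
$|V|$ and $|D_g|$ are at most $L^{7/12}$. There \eqref{repr} gives
$\wh\tau_N=\tau+V/(2\tau)+O(L^{7/6})$. So, up to that exceptional event, the event
in the lemma lies between the two events
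$\{T\le t\tau-\sum_g\lambda_g\mu_g\pm CL\}$. Lemma~\ref{L1}(a) and \eqref{sc} now
give the required bound for $|t|\le L^{-1/6}$. For the remaining $t$ it follows by
monotonicity, because $\wh\tau_N\ge0$ and $\Phi(-L^{-1/6})\le CL$. $\square$

\vskip 2mm
The responses are now random again. The first theorem concerns an arbitrary
cellwise algorithm.

\begin{Th}\label{T1}
For every cellwise algorithm and every $\tau_0>0$,
\begin{equation}\label{BE1}
\sup_t\big|\p\big(\sqrt N(\Eh-R_N)\le t\wh\tau_N\big)-\Phi(t)\big|\le CB_N+\p(\wh\tau_N<\tau_0).
\end{equation}
The same holds for $\Et$ with the additional term
\begin{equation}\label{extra}
C\,\E\Big[\ind\{\Omega_0\}\,\Delta\max_{k,l,y}|\mu_{k,y}-\mu_{l,y}|\Big].
\end{equation}
If $\min_up_u\ge p_0>0$, then both \eqref{extra} and $\p(\bigcup_u\mathcal E_u)$ are
at most $CB_N$, where $C$ depends also on $p_0$.
\end{Th}

{\it Proof.} Condition on responses for which $\Omega_0$ occurs. If
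$\tau\ge\tau_0/2$, apply Lemma~\ref{L3} with $\lambda=0$ for $\Eh$ and with
$\lambda=\omega$ for $\Et$. By \eqref{omega},
$(1+|\lambda|)^6L\le C(1+\Delta)^8B_N$ and
$$
\Big|\sum_g\omega_g\mu_g\Big|\le C\Delta\max_{k,l,y}|\mu_{k,y}-\mu_{l,y}|+\frac{C(1+\Delta)^2}{\sqrt N}.
$$
If $\tau<\tau_0/2$, use $\wh\tau_N^2\le\tau^2+|V|$. By Lemma~\ref{L1}(c) we get
$1\le\p_0(\wh\tau_N<\tau_0)+CL$, so the conditional bound is trivial. Averaging over
the responses proves the first two assertions. If $\min_up_u\ge p_0$, then
$\sum_u\kappa_u\le p_0^{-3/2}L$. Also
$|\mu_{k,y}-\mu_{l,y}|\le C\sum_u\p_*(\mathcal E_u)$. So the last assertion follows
from \eqref{Eu}. $\square$

\begin{Rem}\label{Rfix}
Fix the law and $\beta$, and suppose that
$$
\sigma^2=\sum_y\eta_y^{-1}{\sf var}\big(|y-f^\beta(X_\beta)|\ \big|\ Y=y\big)>0 .
$$
Take deterministic thresholds $\eps_N\to0$ with $\eps_N\sqrt N\to\infty$. For large
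$N$ we have $f^*=f^\beta$ and, by \eqref{theta}, $\theta_u\ge c\eps_N\sqrt N$. (In
this remark the constants depend on the law.) Outside $\bigcup_u\mathcal E_u$ we
have $R_N=Err(f^\beta)$ and $\wh\tau_N=\wh\sigma_N$. So $\wh\tau_N\to\sigma$ in
probability and $\p(\wh\tau_N<\sigma/2)=O(B_N)$. Thus Theorem~\ref{T1} yields the
conclusion of Theorem~3 of Bulinski and Rakitko (2014b). It also gives the rate
$O(N^{-1/2}+(N\eps_N^2)^{-1})$ for the studentized statistic, which is $O(N^{-1/2})$
for their choice $\eps_N=N^{-1/4}$. The same argument applies to any regularization
that compares finitely many locally Lipschitz functions of $(w,\eta)$ with
$\pm\eps_N$.
\end{Rem}

\begin{Rem}\label{Rex}
One always has $B_N\le N^{-1/2}+\max_u\sqrt{p_u}$, so $B_N\to0$ in Example~2. In
that example take responses with $N_g/N\to1/(2K)$. By the CLT for Poisson
variables, $\mu_g\to1$, and under $\p_*$ the variable $\sqrt Mh_u$ converges in law to
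$-2K^{-1/2}\sum_kZ_k\sgn\bar Z_k$. Its fourth moment is bounded by \eqref{mom}.
Conditioning on $Z_3+\ldots+Z_K$ gives
$$
\E[Z_1Z_2\sgn\bar Z_1\sgn\bar Z_2]=4\,\E\varphi^2(Z_3+\ldots+Z_K)=\frac2{\pi\sqrt{2K-3}} .
$$
Hence $\tau^2/4$ tends to the variance in \eqref{ex2}. By Lemma~\ref{L1}(c),
$\wh\sigma_N^2=\sum_g\alpha_g\bar\ell_g(2-\bar\ell_g)\to4$ in probability. Now
Lemma~\ref{L1}(a) gives \eqref{ex2}.
\end{Rem}

We come to the main result. A small cell contributes little to $B_N$ wherever it
lies, and a large cell is unlikely to lie near a random threshold. The proof
shows that these two effects together cover every cell.

\begin{Th}\label{T2}
Let $0<\eps_N\le1$ and $\tau_0>0$. Use the regularized algorithm with a threshold
$\eps$ that is uniformly distributed on $[0,\eps_N]$ and independent of the sample.
Then
\begin{equation}\label{BE2}
\sup_t\big|\p\big(\sqrt N(\Eh-R_N)\le t\wh\tau_N\big)-\Phi(t)\big|
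\le\frac C{\eps_N\sqrt N}+\p(\wh\tau_N<\tau_0),
\end{equation}
and the same inequality holds for $\Et$. The constant $C$ depends only on $m$,
$\eta_*$, $K$ and $\tau_0$.
\end{Th}

{\it Proof.} We apply Theorem~\ref{T1} for each value of $\eps$ and average. By
\eqref{theta},
\begin{equation}\label{avg}
\E B_N\le\frac1{\sqrt N}+\sum_u\frac{p_u^{3/2}}{\eps_N}\sum_z\int_{\mathbb R}
\frac{d\eps}{1+cNp_u(\Lambda_z(w(u))-\eps)^2}\le\frac C{\eps_N\sqrt N},
\end{equation}
because each integral is $C/\sqrt{Np_u}$ and $\sum_up_u=1$. This proves \eqref{BE2}.

For $\Et$ we must also average \eqref{extra}. Fix responses for which $\Omega_0$
occurs, fix $k,l,y$, and put $\iota=(1+\Delta)/\sqrt N$. Then
$N_{\overline{S_k},z}/N_{\overline{S_l},z}=1+O(\iota)$ for all $z$. For a cell $u$
and $i\in\{k,l\}$, let $A^i$ be a vector of independent Poisson variables with means
$\lambda_z^i=N_{\overline{S_i},z}w_z(u)$. Put
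$$
P_i(A)=\big|y-F^\eps\big((A_z/N_{\overline{S_i},z})_z\big)\big|-|y-F^\eps(w(u))| .
$$
Then
$$
\mu_{k,y}-\mu_{l,y}=\sum_uw_y(u)\Big(\E[P_k(A^k)-P_l(A^k)]+[\E P_l(A^k)-\E P_l(A^l)]\Big),
$$
where $\eps$ is held fixed in the expectations. By \eqref{lip}, the change of
denominators moves each $\Lambda_z$ by $O(\iota)$. So, for every $A$, the set of
$\eps$ for which $P_k(A)\ne P_l(A)$ has length $O(\iota)$. After averaging over
$\eps$, the modulus of the first difference is therefore $O(\iota/\eps_N)$.

For the second difference we use the Hellinger distance $\mathcal H$. For Poisson
laws,
$$
\mathcal H^2:=\sum_A\Big(\sqrt{\p(A^k=A)}-\sqrt{\p(A^l=A)}\Big)^2
=2-2\exp\Big(-\frac12\sum_z\big(\sqrt{\lambda_z^k}-\sqrt{\lambda_z^l}\big)^2\Big),
$$
so that $\mathcal H\le C(1+\Delta)\sqrt{p_u}$. By the Cauchy--Schwarz inequality,
$$
|\E P_l(A^k)-\E P_l(A^l)|\le\mathcal H\sum_{i\in\{k,l\}}\big(\E P_l^2(A^i)\big)^{1/2}.
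$$
If $p_u<1/N$, this is at most $C\iota$. If $p_u\ge1/N$, the fourth moment of the
distance from $(A_z^i/N_{\overline{S_l},z})_z$ to $w(u)$ is at most
$C(1+\Delta)^4p_u^2/N^2$. Markov's inequality then gives
$\E P_l^2(A^i)\le C(1+\Delta)^4(1+\theta_u^2)^{-2}$. Since $w_y(u)\le Cp_u$, the
second differences contribute at most $C(1+\Delta)^3B_N$ in total. By \eqref{avg}
and the moment bounds for $\Delta$, the average of \eqref{extra} is
$O(1/(\eps_N\sqrt N))$. $\square$

\begin{Cor}\label{C1}
Let the threshold be chosen as in Theorem~\ref{T2}.

{\rm(a)} For every $t>0$, with $C$ depending also on $t$,
$$
\p\Big(|\Eh-R_N|\le\frac{t\max\{\wh\tau_N,\tau_0\}}{\sqrt N}\Big)\ge2\Phi(t)-1-\frac C{\eps_N\sqrt N}.
$$

{\rm(b)} Let the law and $\beta$ vary with $N$, while $m$, $\eta_*$ and $K$ stay
fixed. Suppose that $\eps_N\sqrt N\to\infty$, that $\p(\wh\tau_N<\tau_0)\to0$, and
that every nonzero $\Lambda_z(w(u))$ is at least $\gamma_N\ge2\eps_N$ in modulus. If
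$\sharp\U=o(\gamma_N^2\sqrt N)$ or $\gamma_N^2N\min_up_u/\ln N\to\infty$, then
$$
\sqrt N\,(\Eh-Err(f^\beta))/\wh\tau_N\xrightarrow{law}\mathcal N(0,1),
$$
and the same is true for $\Et$.
\end{Cor}

{\it Proof.} (a) Condition on $\eps$ and on responses for which $\Omega_0$ occurs.
By Lemma~\ref{L1}(b), $\p_0(|W|>t\tau_0)\le C_1(\tau^2+L)$. This suffices when
$C_1\tau^2\le2-2\Phi(t)$. Otherwise $\tau$ is bounded below, and Lemma~\ref{L3}
applies with $\lambda=0$. It remains to average, using \eqref{avg}.

(b) By \eqref{lip}, a cell contributes to \eqref{excess} with $f=\wh f_k$ only if
$|\wh w_{\overline{S_k}}(u)-w(u)|_1\ge\gamma_Np_u/4$. Bernstein's inequality for
binomial variables gives
$$
\E|R_N-Err(f^\beta)|\le C\sum_up_u\exp(-c\gamma_N^2Np_u)+Ce^{-cN}.
$$
Under either condition this is $o(N^{-1/2})$, and Theorem~\ref{T2} applies.
$\square$

\vskip 2mm
Part (a) requires no nondegeneracy of the variance. Since $R_N\ge Err(f^\beta)$, it
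also gives an upper confidence bound for $Err(f^\beta)$. The last theorem shows that
the threshold must be randomized and that the order in \eqref{BE2} is optimal.

\begin{Th}\label{T3}
Let $\eps_N,\eps_N'\ge0$ tend to zero. Let the threshold be independent of the
sample and have an arbitrary distribution on $[\eps_N',\eps_N'+\eps_N]$. There is
$c>0$, depending only on $K$, such that for every large $N$ some law from Example~1
satisfies
$$
\p(\Eh\le R_N)-\frac12\ge\frac c{1+\eps_N\sqrt N}.
$$
The same statement holds for $\Et$.
\end{Th}

{\it Proof.} The argument is the same for both estimates. Fix $p$ for which
\eqref{pos} holds. For a constant $A\ge1$ let $\gamma$ range over
$J_N=[\eps_N'-A\varsigma_N,\ \eps_N'+\eps_N+A\varsigma_N]$. First let the threshold
$\eps\in[\eps_N',\eps_N'+\eps_N]$ be deterministic. Put
$\theta=(\eps-\gamma)/\varsigma_N$, and denote the left-hand side in the theorem by
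$\Psi_N(\gamma,\eps)$. By \eqref{theta}, for large $N$,
$$
B_N\le C\big(N^{-1/2}+(1+\theta^2)^{-1}\big).
$$
Outside $\bigcup_u\mathcal E_u$ we have $\wh\tau_N=\wh\sigma_N$, $\ell_{k,y}(y)=0$
and $\ell_{k,y}(-y)=2$. The probabilities $w_y(\pm y)$ are bounded below. Hence
$\p(\wh\tau_N<\tau_0)\le CB_N$ for a suitable constant $\tau_0$. Theorem~\ref{T1}
with $t=0$ gives
$$
|\Psi_N(\gamma,\eps)|\le C\big(N^{-1/2}+(1+\theta^2)^{-1}\big).
$$
As $\gamma$ runs through $J_N$, the number $\theta$ runs through an interval of
length $o(\sqrt N)$ containing $[-A,A]$. On $[-A,A]$ we use \eqref{lim} and
dominated convergence, and elsewhere we use the last bound. This yields
$$
\frac1{\varsigma_N}\int_{J_N}\Psi_N(\gamma,\eps)\,d\gamma\ge\int_{-A}^A\Psi(\theta)\,d\theta-\frac CA-o(1).
$$
The term $o(1)$ is uniform in $\eps$, since \eqref{lim} holds along every sequence
of thresholds tending to zero. By \eqref{pos} we can fix $A$ so that the right-hand
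side exceeds a positive constant for large $N$. Now average over the distribution
of $\eps$. The length of $J_N$ divided by $\varsigma_N$ is at most
$C(1+\eps_N\sqrt N)$, so some $\gamma\in J_N$ has the required property. $\square$

\begin{Rem}
Theorem~\ref{T3} concerns the point $t=0$, so it applies to every positive
normalization of the estimate. With $\eps_N=0$ it rules out a uniform CLT for every
deterministic sequence of thresholds tending to zero. The laws used are not
degenerate: for them and a uniform threshold, the last term in \eqref{BE2} is
$O(1/(\eps_N\sqrt N))$, by the proof above and \eqref{avg}.
\end{Rem}

\begin{Rem}
The centering in Theorem~\ref{T2} cannot be replaced by $Err(f^\beta)$ for all laws.
In Example~1 take $\gamma=\eps_N/2$, where $\eps_N\to0$ and $\eps_N\sqrt N\to\infty$.
By \eqref{excess}, $\sqrt N(R_N-Err(f^\beta))=2p\,\eps_N\sqrt N$ with probability
tending to $1/2$. For the deterministic threshold $\eps_N$ this probability tends
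to~$1$.
\end{Rem}

\begin{Rem}
The statistic $\wh\tau_N$ and the proof of \eqref{pos} need $K\ge3$. For $K=2$ the
proofs of Theorems~\ref{T1} and~\ref{T2}, with $V$ omitted, give the same bounds
with $\tau$ in place of $\wh\tau_N$. However, $\tau$ depends on the unknown law. We
do not treat a growing number of folds or the joint law of the estimates for
several collections~$\beta$.
\end{Rem}

\vskip 10mm
\noindent BIBLIOGRAPHY
\begingroup
\setlength{\parindent}{0pt}\setlength{\parskip}{3mm}

Austern, M., Zhou, W. (2020). Asymptotics of cross-validation. arXiv:2001.11111.

Bartlett, M.S. (1938). The characteristic function of a conditional statistic.
{\it J. London Math. Soc.} \textbf{13}, 62--67.

Bayle, P., Bayle, A., Janson, L., Mackey, L. (2020). Cross-validation confidence
intervals for test error. {\it Adv. Neural Inf. Process. Syst.} \textbf{33}.

Bulinski, A. (2013). Central limit theorem related to MDR-method. arXiv:1301.6609.

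Bulinski, A. (2024). Forward selection of relevant factors by means of MDR-EFE
method. {\it Mathematics} \textbf{12}(6), 831.

Bulinski, A., Kozhevin, A. (2016). Modification of the MDR-EFE method for
stratified samples. arXiv:1606.06763.

Bulinski, A.V., Rakitko, A.S. (2014a). Estimation of nonbinary random response.
{\it Dokl. Math.}

Bulinski, A.V., Rakitko, A.S. (2014b). Simulation and analytical approach to the
identification of significant factors. arXiv:1406.1138.

Chen, L.H.Y. (1975). Poisson approximation for dependent trials.
{\it Ann. Probab.} \textbf{3}, 534--545.

Du, H., Liu, Z., Li, X., Guo, B. (2026). How wrong can the standard error of
cross-validation be? Sharp bounds for fitting, choosing, and testing on the same
labels. arXiv:2612.42377.

Fava, B. (2026). Cross-fitting under nonregularity: normality and inference via
locality. arXiv:2610.02944.

Feller, W. (1971). {\it An Introduction to Probability Theory and Its
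Applications}, Vol.~II, 2nd ed. Wiley, New York.

Holst, L. (1979). Two conditional limit theorems with applications.
{\it Ann. Statist.} \textbf{7}, 551--557.

Impagliazzo, R., Lei, R., Pitassi, T., Sorrell, J. (2022). Reproducibility in
learning. {\it Proc. 54th ACM Symposium on Theory of Computing.}

Kissel, N., Lei, J. (2022). Black-box model confidence sets using cross-validation
with high-dimensional Gaussian comparison. arXiv:2211.04958.

Luedtke, A.R., van der Laan, M.J. (2016). Statistical inference for the mean
outcome under a possibly non-unique optimal treatment strategy.
{\it Ann. Statist.} \textbf{44}, 713--742.

Mirakhmedov, S.M. (2026). Asymptotic approximation for a certain class of
statistics associated with generalized urn models. arXiv:2611.30478.

Nachum, I., Urbanke, R., Weinberger, T. (2026). Minimax limits of $k$-fold
cross-validation via majority. arXiv:2605.25859.

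O'Connell, N.S., Speiser, J.L. (2026). A theory of cross-validation variance.
arXiv:2611.14463.

Quine, M.P., Robinson, J. (1984). Normal approximations to sums of scores based on
occupancy numbers. {\it Ann. Probab.} \textbf{12}, 794--804.

Ritchie, M.D., et al.\ (2001). Multifactor-dimensionality reduction reveals
high-order interactions among estrogen-metabolism genes in sporadic breast cancer.
{\it Am. J. Hum. Genet.} \textbf{69}, 138--147.

Rosenthal, H.P. (1970). On the subspaces of $L^p$ ($p>2$) spanned by sequences of
independent random variables. {\it Israel J. Math.} \textbf{8}, 273--303.

Velez, D.R., et al.\ (2007). A balanced accuracy function for epistasis modeling in
imbalanced datasets using multifactor dimensionality reduction.
{\it Genet. Epidemiol.} \textbf{31}, 306--315.

Whitehouse, J., Chen, Q., Austern, M., Syrgkanis, V. (2025). Inference on optimal
policy values and other irregular functionals via softmax smoothing.
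arXiv:2507.11780.

Xu, X., Zheng, D., Yang, Y. (2026). Cross-validation inference for comparing
procedures with similar predictive performance. arXiv:2612.26897.

\endgroup
\end{document}
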